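# How Sharp Can a Jump of Inconsistency Be in an Incomplete Pairwise Comparison Matrix?

Claude

*Autonomous unpublished manuscript*

Abstract – **While a pairwise comparison matrix of size $n$ is being filled in, a sharp jump in the inconsistency of its optimal completion is regarded as a sign of a misprint. The largest jump that can occur without any misprint is determined asymptotically, under the assumption that all answers are within a fixed factor $S$ of the ratios of one weight vector. As $n^2/m\to\infty$, the largest increase of Saaty's consistency index caused by $m$ new answers is asymptotic to $2C(S)/\log(n^2/m)$, with an explicit constant $C(S)$. For one answer on Saaty's scale this is about $1.189/\log n$. The largest increase of the logarithmic least squares optimum is asymptotic to $(3/16)^{1/3}m^{1/3}n^{4/3}\log^2S$. Consequently, an alarm threshold for the eigenvalue jump that depends only on $n$ and $S$ and gives no false alarms misses some misprints by a factor of order $n^2/\log n$. If the matrix is filled in by rows or by columns, then a factor independent of $n$ suffices to detect the first misprint, provided that it is outside the first row.**

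Keywords – **Multi-attribute decision making, incomplete pairwise comparison matrix, inconsistency monitoring, eigenvalue optimization**

## I. INTRODUCTION

An incomplete pairwise comparison matrix [12] is an $n\times n$ array $\mathbf A=[a_{ij}]$ with $a_{ii}=1$, in which each pair $a_{ij},a_{ji}$ is either missing or consists of two reciprocal positive numbers. The known pairs are the edges of a graph $G=(V,E)$ on $V=\{1,\dots,n\}$. Logarithms are natural throughout. For a known entry and a vector $\mathbf z\in\mathbb R^n$ of logarithmic weights, write

$$y_{ij}=\log a_{ij},\qquad r_{ij}(\mathbf z)=y_{ij}-z_i+z_j .$$

The Eigenvector Method (*EM*) and the Logarithmic Least Squares Method (*LLSM*) lead to two measures of inconsistency:

$$\lambda^*(\mathbf A)=\min_{\hat{\mathbf A}}\lambda_{\max}(\hat{\mathbf A}),\qquad R^*(\mathbf A)=\min_{\mathbf z}\sum_{\{i,j\}\in E}r_{ij}(\mathbf z)^2 .$$

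Here $\hat{\mathbf A}$ runs over all positive reciprocal completions of $\mathbf A$, with no bound on the filled-in entries. Saaty's consistency index [15] of the best completion is $CI=(\lambda^*-n)/(n-1)$.

Bozóki, Fülöp and Rónyai [7,8] proved that the first minimum is attained for every graph, and that the optimal completion is unique exactly when $G$ is connected. Since $\lambda^*$ cannot decrease when an answer is added, they proposed watching it during the questioning and treating a sharp jump as a warning of a misprint. The choice of thresholds was left open [7, Section IV].

Monitoring has since been developed for Koczkodaj's index [6] and studied in experiments [5]. Ágoston and Csató [1,2] computed thresholds for the *level* of inconsistency from random matrices; see [9] for a recent survey. For complete matrices with entries in $[1/S,S]$, Aupetit and Genest [3] showed that $CI\le (S+1/S)/2-1$. This bounds any jump on that scale by a constant. On the other hand, one wrong entry in an otherwise consistent matrix has an effect on $CI$ that vanishes as $n$ grows [14]. The largest possible *jump* does not seem to have been studied.

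Fix $S>1$ and put $L=\log S$. A matrix is called *$S$-accurate* if there is a positive vector $\mathbf w$ such that

$$1/S\le a_{ij}w_j/w_i\le S\qquad\text{for all known entries.}$$

This describes a decision maker who is imprecise but makes no gross error. Every matrix on Saaty's scale is $9$-accurate. Replacing $a_{ij}$ by $a_{ij}w_j/w_i$ changes neither $\lambda^*$ nor $R^*$, so in the proofs $S$-accuracy is taken to mean $|y_{ij}|\le L$.

Let $\mathbf A^+$ arise from $\mathbf A$ by entering $m\ge1$ further comparisons. The quantities to be determined are

$$\Delta^{EM}(n,m)=\sup\,[\lambda^*(\mathbf A^+)-\lambda^*(\mathbf A)],\qquad \Delta^{LLSM}(n,m)=\sup\,[R^*(\mathbf A^+)-R^*(\mathbf A)],$$

where the suprema are over all such pairs with $\mathbf A^+$ being $S$-accurate. For $m=1$ they are the smallest thresholds that accurate answers never exceed, whatever the order of the questions. Both are found below, with their leading constants, as $n^2/m\to\infty$.

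The constant for the Eigenvector Method is

$$C(S)=\max_{0\le t\le L}\frac{2(t\sinh L-L\sinh t)}{L+t}. \qquad (1)$$

The derivative of this quotient has the sign of $\sinh L+\sinh t-(L+t)\cosh t$, which decreases strictly from a positive to a negative value. Hence there is a unique maximizer $\alpha\in(0,L)$. With $\beta=L+\alpha$,

$$\beta\cosh\alpha=\sinh L+\sinh\alpha,\qquad C(S)=2(\sinh L-L\cosh\alpha). \qquad (2)$$

For $S=9$ one gets $\alpha\approx1.160$ and $C(9)\approx1.189$. At $t=hL$ the quotient in (1) is $h(1-h)L^3/3+O(L^5)$ as $L\to0$, uniformly in $h\in[0,1]$, so $C(S)\sim L^3/12$ as $S\to1$. From now on, the constants implied by $O(\cdot)$ depend only on $S$.

## II. METHODOLOGY

### Max–min representation

Let $\mathbf H_{\mathbf A}(\mathbf z)$ be the symmetric matrix with entries $\cosh r_{ij}(\mathbf z)$ for $\{i,j\}\in E$ and $1$ elsewhere. Its quadratic form is

$$\Phi_{\mathbf A}(\mathbf q,\mathbf z)=\Big(\sum_i q_i\Big)^2+2\sum_{\{i,j\}\in E}q_iq_j\,(\cosh r_{ij}(\mathbf z)-1).$$

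For positive $\mathbf q$ this function is convex in $\mathbf z$. It is unchanged by adding a constant to $\mathbf z$ on a component of $G$, and it is coercive once one coordinate is fixed in each component. It therefore has minimizers, and they are the solutions of

$$\sum_{j:\,\{i,j\}\in E}q_j\sinh r_{ij}(\mathbf z)=0,\qquad i=1,\dots,n. \qquad (3)$$

The first lemma combines the derivative formula for the Perron root [11] with the diagonal scaling that makes the left and right Perron vectors equal, a device known from work on Levinger's theorem [10].

**Lemma 1:** For every incomplete pairwise comparison matrix,

$$\lambda^*(\mathbf A)=\max_{\mathbf q\ge\mathbf 0,\ \|\mathbf q\|_2=1}\ \inf_{\mathbf z}\ \Phi_{\mathbf A}(\mathbf q,\mathbf z). \qquad (4)$$

Moreover, there is an *optimal pair* $(\mathbf q,\mathbf z)$: the vector $\mathbf q$ is the positive unit Perron vector of $\mathbf H_{\mathbf A}(\mathbf z)$, equations (3) hold, and $\Phi_{\mathbf A}(\mathbf q,\mathbf z)=\lambda^*(\mathbf A)$.

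*Proof:* Take an optimal completion $\hat{\mathbf A}$ [7, Theorem 2], with right and left Perron vectors $\mathbf u,\mathbf v$ normalized by $\mathbf v^T\mathbf u=1$. Put

$$q_i=\sqrt{u_iv_i},\qquad z_i=\tfrac12\log(u_i/v_i),\qquad \hat r_{ij}=\log\hat a_{ij}-z_i+z_j .$$

The matrix $\mathbf P=[e^{\hat r_{ij}}]$ satisfies $\mathbf P\mathbf q=\mathbf P^T\mathbf q=\lambda^*\mathbf q$. For a missing pair, the derivative of $\lambda_{\max}$ with respect to $\log\hat a_{ij}$ is

$$v_i\hat a_{ij}u_j-v_j\hat a_{ji}u_i=2q_iq_j\sinh\hat r_{ij}.$$

It vanishes by optimality, so $\hat r_{ij}=0$ for all missing pairs. Adding the two eigenvector equations gives $\mathbf H_{\mathbf A}(\mathbf z)\mathbf q=\lambda^*\mathbf q$, and subtracting them gives (3). Thus $\min\Phi_{\mathbf A}(\mathbf q,\cdot)=\lambda^*$. For any other unit vector $\mathbf p$ one has $\Phi_{\mathbf A}(\mathbf p,\mathbf z)\le\lambda_{\max}(\mathbf H_{\mathbf A}(\mathbf z))=\lambda^*$. ∎

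In particular, $\lambda^*(\mathbf A)\le\lambda_{\max}(\mathbf H_{\mathbf A}(\mathbf z))$ for every $\mathbf z$.

### Compression of the weights

An accurate answer has a large residual only if the current logarithmic weights are far apart. The upper bounds come from pressing these weights into a short interval. The cost of doing so is controlled by an integral inequality, in which $|\cdot|$ denotes length.

**Lemma 2:** Let $M\subset\mathbb R$ be a finite union of bounded intervals, and let $\delta_\sigma(u)=|[\sigma,\sigma+u]\setminus M|$. Then

$$\int_M\int_0^L \mathbf 1_M(\sigma+u)\,2\sinh\delta_\sigma(u)\,\sinh(L-u)\,du\,d\sigma\le C(S)\,|M|. \qquad (5)$$

*Proof:* Fix $\sigma$ and write $\delta=\delta_\sigma$. Almost everywhere $\mathbf 1_M(\sigma+u)=1-\delta'(u)$, and

$$(1-\delta')\,2\sinh\delta\,\sinh(L-u)=-\frac{d}{du}\big[2\sinh(L-u)\cosh\delta\big]-2\cosh(L-u-\delta).$$

Hence the inner integral in (5) equals

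$$2\sinh L-2\int_0^L\cosh(L-u-\delta(u))\,du. \qquad (6)$$

For $0\le u\le L$ put

$$\ell(u)=L-\beta u/L,\qquad \kappa(u)=(L/\beta)(\cosh\ell(u)-\cosh\alpha).$$

Then $\kappa'=-\sinh\ell$ and $\kappa(L)=0$. By (2), $\int_0^L\cosh\ell=L\cosh\alpha$, so $\int_0^L\kappa=0$. Convexity gives

$$\cosh(L-u-\delta)\ge\cosh\ell-(\delta-\alpha u/L)\sinh\ell .$$

Integration by parts gives

$$\int_0^L(\delta-\alpha u/L)\sinh\ell\,du=\int_0^L\kappa\,(\delta'-\alpha/L)\,du=-\int_0^L\kappa(u)\mathbf 1_M(\sigma+u)\,du .$$

So (6) is at most $C(S)-2\int_0^L\kappa(u)\mathbf 1_M(\sigma+u)\,du$. Extend $\kappa$ to an even function that vanishes outside $[-L,L]$. The left side of (5) is then at most

$$C(S)|M|-\int_M\int_M\kappa(\sigma'-\sigma)\,d\sigma'\,d\sigma .$$

By Plancherel's theorem, it remains to show that the Fourier transform of $\kappa$ is nonnegative.

Up to a positive factor and a rescaling of the frequency, this transform is

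$$T(\omega)=\int_0^\beta(\cosh(L-t)-\cosh\alpha)\cos\omega t\,dt .$$

For $\omega>0$ and $\theta=\omega\beta$, direct integration and (2) yield

$$(1+\omega^2)\,T(\omega)=\beta\cosh\alpha\Big(1-\frac{\sin\theta}{\theta}\Big)-\sinh\alpha\,(1-\cos\theta).$$

The classical Cusa–Huygens inequality states that $1-\sin\theta/\theta\ge(1-\cos\theta)/3$. It holds for all $\theta>0$, because $\theta-3\sin\theta/(2+\cos\theta)$ has derivative $(1-\cos\theta)^2/(2+\cos\theta)^2$. It is therefore enough to prove $\beta\cosh\alpha\ge3\sinh\alpha$. With $a=\sinh\alpha$ and $b=\sinh L$, this means $b\ge2a$, by (2).

The substitution $p=\sinh(L-t)$ turns $T(0)=0$ into

$$\int_{-a}^{b}\Big(1-\frac{\cosh\alpha}{\sqrt{1+p^2}}\Big)dp=0 .$$

The integrand is a strictly increasing concave function of $p^2$, and it vanishes at $p^2=a^2$. It is thus bounded above by a positive multiple of $p^2-a^2$. Consequently

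$$0\le\int_{-a}^b(p^2-a^2)\,dp=\tfrac13(a+b)^2(b-2a),$$

as required. ∎

**Lemma 3:** Let $|y_{ij}|\le L$ on $E$, let $\mu_1,\dots,\mu_n>0$ have sum $B$, and let $\mathbf z\in\mathbb R^n$. There is an $\mathbf x\in[0,B]^n$ such that

$$\sum_{\{i,j\}\in E}\mu_i\mu_j\,[\cosh r_{ij}(\mathbf x)-\cosh r_{ij}(\mathbf z)]\le C(S)\,B, \qquad (7)$$

$$\sum_{\{i,j\}\in E}\mu_i\mu_j\,[r_{ij}(\mathbf x)^2-r_{ij}(\mathbf z)^2]\le L^3B/6. \qquad (8)$$

The construction measures distance by position in a linear order, as Karger and Levine [13] did in bounding the number of edges of an acyclic flow. It combines this idea with isotonic regression [4].

*Proof:* Number the objects so that $z_1\le\dots\le z_n$. Cut $[0,B]$ into consecutive intervals of lengths $\mu_1,\dots,\mu_n$, with midpoints $c_1,\dots,c_n$. Let $\varphi_1\le\dots\le\varphi_n$ minimize $\sum\mu_i(z_i-c_i-\varphi_i)^2$ among nondecreasing sequences, and put $x_i=z_i-\varphi_i$.

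Call a maximal run $U$ of indices with a common value $\varphi_U$ a *block*, and let $X_U$ be the union of its intervals. One may slightly lower $\varphi$ on an initial segment of a block, or slightly raise it on a final segment. By optimality, $\sum\mu_i(x_i-c_i)$ is therefore nonnegative over initial segments, nonpositive over final segments, and zero over the whole block. Within a block $x_i$ is nondecreasing, with $x_i\ge c_i$ at the first index and $x_i\le c_i$ at the last. Hence $\mathbf x\in[0,B]^n$.

For every convex function $f$ and every block $U$,

$$\sum_{i\in U}\mu_if(x_i)\le\sum_{i\in U}\mu_if(c_i)\le\int_{X_U}f. \qquad (9)$$

For the first inequality, use $f(c_i)-f(x_i)\ge f'_+(x_i)(c_i-x_i)$ and sum by parts. The right derivatives $f'_+(x_i)$ are nondecreasing, while the terms $\mu_i(c_i-x_i)$ have total zero and nonnegative sums over final segments. The second inequality is Jensen's.

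For an edge with $i<j$, put $\delta=(\varphi_j-\varphi_i)/2\ge0$. Then

$$\begin{aligned}\cosh r_{ij}(\mathbf x)-\cosh r_{ij}(\mathbf z)&=2\sinh\delta\,\sinh(y_{ji}-\delta-x_j+x_i)\\&\le2\sinh\delta\,[\sinh(L-\delta-x_j+x_i)]_+ .\end{aligned}$$

The last expression is nonnegative, so it may be summed over all pairs instead of over $E$. It vanishes inside a block. For two blocks $U<U'$ the number $\delta$ is fixed, and the expression is convex in $x_i$ and in $x_j$. Two applications of (9) bound the contribution of these blocks by

$$\int_{X_U}\int_{X_{U'}}2\sinh\delta\,[\sinh(L-\delta-t'+t)]_+\,dt'\,dt .$$

Translate each $X_U$ by $\varphi_U/2$, and let $M$ be the union of the translates, so that $|M|=B$. The images $\sigma,\sigma'$ of $t,t'$ satisfy

$$\sigma'-\sigma=t'-t+\delta,\qquad |[\sigma,\sigma']\setminus M|=\delta .$$

The sum over all pairs of blocks is thus the left side of (5), which proves (7).

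For (8), apply (7) to $\varepsilon y_{ij},\varepsilon\mathbf z,\varepsilon\mu_i$ and $S^\varepsilon$. The construction then returns $\varepsilon\mathbf x$. Divide by $\varepsilon^4/2$, let $\varepsilon\to0$, and use $C(S^\varepsilon)\sim\varepsilon^3L^3/12$. ∎

### Band matrices

The lower bounds come from one family of examples. Put $g=\lceil\sqrt m\,\rceil$ and $N=n-2g$. Choose a bandwidth $1\le s\le N$ and numbers $y_1,\dots,y_s\in[0,L]$.

Place $g$ objects, the *sources*, at position $0$, and $g$ objects, the *sinks*, at position $N+1$. Place one *inner* object at each of the positions $1,\dots,N$. In $\mathbf A$, two objects are compared if their positions differ by some $k\in\{1,\dots,s\}$, and the earlier one is $e^{y_k}$ times as important as the later one. The graph of $\mathbf A$ is connected. In $\mathbf A^+$, any $m$ of the $g^2$ sink–source pairs are also compared, with the answer $1$.

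**Example.** For $n=6$, $m=1$, $s=2$ and $y_1=y_2=\log9$, with the new answer in bold,

$$\mathbf A^+=\begin{pmatrix}1&9&9&*&*&\mathbf 1\\1/9&1&9&9&*&*\\1/9&1/9&1&9&9&*\\ *&1/9&1/9&1&9&9\\ *&*&1/9&1/9&1&9\\ \mathbf 1&*&*&1/9&1/9&1\end{pmatrix}.$$

Orient the old edges forward and the new edges from sink to source. Given $J_1,\dots,J_s\ge0$, put $I=\sum_kkJ_k$ and define a circulation $F$ as follows. Send $J_k$ along every arc $(u,u+k)$ of the integer line. Merge the positions $\le0$ into $0$ and the positions $\ge N+1$ into $N+1$, and discard loops. This is a flow of value $I$ from $0$ to $N+1$. A source or sink that occurs in $d$ new comparisons takes the fraction $d/m\le 2/\sqrt m$ of the flow on each arc at its position. Finally, each new arc carries $I/m$. There are thus three kinds of arcs:

- For each $k$, there are $N-k$ *inner arcs* of length $k$, each carrying $J_k$.
- The *end arcs* join an inner object and a source or sink. They carry $2I$ in total, and at most $2\sum_kJ_k/\sqrt m$ each.
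- The $m$ *new arcs* carry $I/m$ each.

For an arc $e=(i,j)$ write $y_e=y_{ij}\ge0$ and $r_e=r_{ij}(\mathbf z)$. Since $F$ is a circulation,

$$\sum_eF_e\,(r_e-y_e)=0\qquad\text{for every }\mathbf z. \qquad (10)$$

## III. RESULTS

**Theorem 1:** Let $S>1$ be fixed and put $\Lambda=\log(n^2/m)$. If $\Lambda$ is sufficiently large in terms of $S$, then

$$\Delta^{EM}(n,m)=\frac{2C(S)\,n}{\Lambda}+O\Big(\frac{n\log\Lambda}{\Lambda^2}\Big).$$

The same formula holds if only connected graphs and entries from $\{1/S,1,S\}$ are allowed. In particular, the largest jump of $CI$ caused by one answer in an $S$-accurate matrix is $(C(S)+o(1))/\log n$.

*Proof of the upper bound:* Put

$$B=\Lambda-8\log\Lambda,\qquad \gamma=\Lambda^{-2}\sqrt{n/m}.$$

Take $\mathbf q$ from an optimal pair of $\mathbf A^+$, and let $\mathbf z$ minimize $\Phi_{\mathbf A}(\mathbf q,\cdot)$. By Lemma 1, for every vector $\mathbf x'$,

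$$\lambda^*(\mathbf A^+)-\lambda^*(\mathbf A)\le\Phi_{\mathbf A^+}(\mathbf q,\mathbf x')-\Phi_{\mathbf A}(\mathbf q,\mathbf z). \qquad (11)$$

Apply Lemma 3 to $\mathbf A$ with $\mu_i=Bq_i/\sum_jq_j$, and translate the resulting vector. Since $(\sum q_j)^2\le n$, this gives $\mathbf x\in[-B/2,B/2]^n$ with

$$\Phi_{\mathbf A}(\mathbf q,\mathbf x)-\Phi_{\mathbf A}(\mathbf q,\mathbf z)\le2C(S)\,n/B. \qquad (12)$$

Next, the objects with large $q_i$ are pulled towards the origin. Let $b_i=\max\{0,\log(\gamma/q_i)\}$, and let $x_i'$ be the point of $[-b_i,b_i]$ nearest to $x_i$. Then $q_ie^{|x_i'|}\le q_i+\gamma$. Call $i$ *moved* if $x_i'\ne x_i$. A moved object satisfies

$$|x'_i|=b_i,\qquad 1<e^{B/2-b_i}\le e^{B/2}q_i/\gamma. \qquad (13)$$

It is claimed that on every edge of $\mathbf A$,

$$\cosh r_{ij}(\mathbf x')-\cosh r_{ij}(\mathbf x)\le S\,e^{B/2}(q_i+q_j)/\gamma. \qquad (14)$$

One may assume that at least one endpoint is moved, and that $|x_i'|\le|x_j'|$.

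Suppose first that $x_ix_j\le0$ or that $i$ is not moved. Then $x_j'-x_i'$ lies between $0$ and $x_j-x_i$. By convexity, $\cosh r_{ij}(\mathbf x')\le\max\{\cosh r_{ij}(\mathbf x),\cosh L\}$. The increase is therefore at most $S$, and (14) follows from (13).

Otherwise $x_i$ and $x_j$ have the same sign and $i$ is moved. Then $|x_j'-x_i'|\le B/2-b_i$, so $\cosh r_{ij}(\mathbf x')\le Se^{B/2-b_i}$, and (13) applies again.

Since $\sum_{i\ne j}q_i^2q_j\le\sqrt n$, inequality (14) gives

$$\Phi_{\mathbf A}(\mathbf q,\mathbf x')-\Phi_{\mathbf A}(\mathbf q,\mathbf x)\le2S\sqrt n\,e^{B/2}/\gamma=2Sn/\Lambda^2. \qquad (15)$$

Finally, let $d_i$ be the number of new edges at $i$, so that $\sum d_i^2\le2mn$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\Phi_{\mathbf A^+}(\mathbf q,\mathbf x')-\Phi_{\mathbf A}(\mathbf q,\mathbf x')&\le2S\sum_{\{i,j\}\text{ new}}(q_i+\gamma)(q_j+\gamma)\\&\le2S\big(\sqrt m+\gamma\sqrt{2mn}+\gamma^2m\big).\end{aligned}$$

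This is $O(n/\Lambda^2)$, because $\sqrt m=ne^{-\Lambda/2}$. Together with (11), (12) and (15), it proves the upper bound.

*Proof of the lower bound:* Consider a band matrix with $\rho_k:=y_k-k\Lambda/n\ge0$ for all $k\le s$. Then $s\le Ln/\Lambda$. Also $g=O(ne^{-\Lambda/2})$, so the requirement $s\le N$ holds for large $\Lambda$. Choose $J_k=\sinh\rho_k$, which gives $I=O(n^2/\Lambda^2)$.

Let $p_i=1$ for inner objects, and let $p_i=\tau:=\Lambda^{-1}\sqrt{n/g}$ for sources and sinks. Fix any $\mathbf z$. On an inner arc of length $k$, the tangent to $\cosh$ at $\rho_k$ gives

$$\cosh r_e-1\ge\cosh\rho_k-1+J_kk\Lambda/n+F_e(r_e-y_e).$$

On any other arc $e=(i,j)$, put $\omega_e=p_ip_j$. The tangent at $\operatorname{arsinh}(F_e/\omega_e)$, together with $y_e\ge0$, gives

$$\omega_e(\cosh r_e-1)\ge F_e(r_e-y_e)-F_e\log(1+2F_e/\omega_e).$$

On end arcs, $F_e/\omega_e=O\big(s/(\tau\sqrt m)\big)=O(e^{\Lambda/4})$. On new arcs, $F_e/\omega_e=I/(m\tau^2)=O(e^{\Lambda/2})$. The logarithmic terms therefore total at most

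$$2I(\Lambda/4+O(1))+I(\Lambda/2+O(1))=I\Lambda+O(I).$$

Now add the inequalities for all arcs. The terms $F_e(r_e-y_e)$ cancel by (10). Since $N-k=n-O(n/\Lambda)$, the terms $J_kk\Lambda/n$ total $I\Lambda-O(I)$, which offsets the logarithmic terms. Hence

$$\sum_{e=(i,j)}p_ip_j(\cosh r_e-1)\ge n\sum_{k=1}^s(\cosh\rho_k-1)-O(n^2/\Lambda^2).$$

Moreover, $\sum p_i\ge N$ and $\|\mathbf p\|_2^2\le n(1+2/\Lambda^2)$. Using $\mathbf q=\mathbf p/\|\mathbf p\|_2$ in (4) gives

$$\lambda^*(\mathbf A^+)\ge n+2\sum_{k=1}^s(\cosh\rho_k-1)-O(n/\Lambda^2). \qquad (16)$$

Take $y_k=L$ and $s=\lfloor(L-\alpha)n/\Lambda\rfloor$. To bound $\lambda^*(\mathbf A)$, give each object at position $u$ the value $z_i=-\beta u/s$. The Perron root of $\mathbf H_{\mathbf A}(\mathbf z)$ is at most its largest row sum, so

$$\lambda^*(\mathbf A)\le n+2\sum_{k=1}^s\big(\cosh(L-\beta k/s)-1\big)+O(g). \qquad (17)$$

Comparison with integrals, and (2), give

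$$\sum_{k=1}^s\cosh(L-k\Lambda/n)=\frac n\Lambda(\sinh L-\sinh\alpha)+O(1),$$

$$\sum_{k=1}^s\cosh(L-\beta k/s)=\frac n\Lambda(L-\alpha)\cosh\alpha+O(1).$$

By (2) again, $\sinh L-\sinh\alpha-(L-\alpha)\cosh\alpha=C(S)$. Subtracting (17) from (16) shows that the jump is at least $2C(S)n/\Lambda-O(n/\Lambda^2)$. ∎

**Remark.** A jump of the same order can start from perfect consistency. Take $y_k=2k\Lambda/n$ and $s=\lfloor Ln/(2\Lambda)\rfloor$. The logarithmic entries of $\mathbf A$ are then proportional to the differences of positions, so $\lambda^*(\mathbf A)=n$. By (16), the jump is at least $(2\sinh(L/2)-L)\,n/\Lambda-O(n/\Lambda^2)$.

**Theorem 2:** Put $h=(n^2/(12m))^{1/3}$. For all $n\ge2$ and $1\le m\le n(n-1)/2$,

$$\Delta^{LLSM}(n,m)\le L^2m\,(3h^2+2h+1). \qquad (18)$$

If $n^2/m$ is sufficiently large, then

$$\Delta^{LLSM}(n,m)=(3/16)^{1/3}L^2\,m^{1/3}n^{4/3}+O(n\sqrt m). \qquad (19)$$

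Formula (19) also holds if only connected graphs and entries from $\{1/S,1,S\}$ are allowed.

*Proof:* Let $\mathbf z$ attain $R^*(\mathbf A)$, and apply (8) with $B=Lh$ and $\mu_i=B/n$. Passing from $\mathbf z$ to $\mathbf x$ increases the sum over the old edges by at most $L^3n^2/(6B)=2L^2mh^2$. Each new edge contributes at most $(L+B)^2$. This proves (18). It also gives the upper bound in (19), since $3mh^2=(3/16)^{1/3}m^{1/3}n^{4/3}$ and $2mh+m=O(n\sqrt m)$.

For the lower bound, take the band matrix and circulation with

$$y_k=L,\qquad s=\lfloor(3nm/2)^{1/3}\rfloor,\qquad J_k=L\Big(1-\frac k{2s}\Big).$$

Then $s\le N$ for large $n^2/m$, and $I=Ls^2/3+O(s)$. From $r_e^2\ge2F_er_e-F_e^2$ and (10),

$$R^*(\mathbf A^+)\ge\sum_e(2F_ey_e-F_e^2).$$

The inner arcs contribute

$$L^2\sum_{k=1}^s(N-k)\Big(1-\frac{k^2}{4s^2}\Big)=\frac{11}{12}L^2ns+O(n+gs+s^2).$$

The end arcs contribute at least $-O(s^3/\sqrt m)$. The new arcs contribute $-I^2/m=-L^2s^4/(9m)+O(s^3/m)$. All these error terms are $O(n\sqrt m)$.

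In $\mathbf A$ there are at most $n$ edges of each length. Giving each object at position $u$ the value $z_i=-3Lu/(2s)$ shows that

$$R^*(\mathbf A)\le nL^2\sum_{k=1}^s\Big(1-\frac{3k}{2s}\Big)^2=\frac14L^2ns+O(n).$$

The jump is thus at least

$$L^2\Big(\frac{2ns}{3}-\frac{s^4}{9m}\Big)-O(n\sqrt m)=\frac12L^2n\,(3nm/2)^{1/3}-O(n\sqrt m),$$

which proves (19). ∎

Theorem 1 limits what any threshold can achieve if it ignores the order of the questions.

**Corollary:** Suppose that an alarm is raised when one answer increases $\lambda^*$ by more than a threshold depending only on $n$ and $S$. Suppose also that $S$-accurate answers never raise the alarm, in any order. Then, for fixed $S$ and $n\to\infty$, the last entry of an otherwise consistent matrix can be wrong by a factor of $(C(S)+o(1))\,n^2/\log n$ without raising the alarm.

*Proof:* Let the last entry be wrong by a factor $t>1$. Before it is entered, $\lambda^*=n$. The final matrix has rank at most $3$ and trace $n$, and its principal minors of order $2$ vanish. Its only nonzero principal minors of order $3$ are $n-2$ minors equal to $t+1/t-2$. Its Perron root $\lambda$ therefore satisfies

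$$\lambda^2(\lambda-n)=(n-2)(t+1/t-2), \qquad (20)$$

so the jump is at most $t/n$. The threshold is at least $\Delta^{EM}(n,1)$. Take $t=n\,\Delta^{EM}(n,1)$ and apply Theorem 1. ∎

**Example.** Accurate answers can imitate a misprint in small matrices too. Let nine objects have equal weights, and let the answers be $a_{12}=a_{23}=\dots=a_{89}=1.5$, followed by $a_{91}=1.5$. Before the last answer, $\lambda^*=9$. After it, the constant unit vector $\mathbf q$ and $\mathbf z=\mathbf 0$ satisfy (3), and every row sum of $\mathbf H_{\mathbf A^+}(\mathbf 0)$ is $9+1/6$. By Lemma 1 the jump is exactly $1/6$. By (20), the same jump is produced by a misprint with factor $t\approx3.73$ in the last entry of a consistent $9\times9$ matrix.

The two usual orders of questioning behave much better. These are *row by row*, $(1,2),(1,3),\dots,(1,n),(2,3),\dots$, and *column by column*, $(1,2),(1,3),(2,3),(1,4),\dots$. In both, an answer in the first row attaches an isolated object and causes no jump. The other answers are covered by the next theorem.

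**Theorem 3:** Let the matrix be filled in row by row or column by column. Let the answers given so far form a matrix $\mathbf A$ that is $S$-accurate with respect to $\mathbf w$. Let $\mathbf A^+$ contain the next answer $a_{ij}=t\,w_i/w_j$, where $2\le i<j$. Put $K=\cosh(10L)$ and $D=\max\{0,|\log t|-9L\}$.

(a) If $1/S\le t\le S$, then

$$\lambda^*(\mathbf A^+)-\lambda^*(\mathbf A)\le\frac{2K^2(K-1)}{n},\qquad R^*(\mathbf A^+)-R^*(\mathbf A)\le100L^2 .$$

(b) For every $t>0$,

$$\lambda^*(\mathbf A^+)-\lambda^*(\mathbf A)\ge\frac{D^2}{3K^2n},\qquad R^*(\mathbf A^+)-R^*(\mathbf A)\ge\frac{D^2}{3}.$$

*Proof:* Normalize so that $\mathbf w$ is constant. Call two vertices *twins* if they have the same neighbours apart from each other. After the question $(k,l)$, the graph has one component containing edges. This component consists of at most three classes of twins and one further vertex:

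- In the row order, the classes are $\{1,\dots,k-1\}$, $\{k+1,\dots,l\}$ and, if $k\ge2$, $\{l+1,\dots,n\}$. The further vertex is $k$.
- In the column order, the classes are $\{1,\dots,k\}$ and $\{k+1,\dots,l-1\}$. The further vertex is $l$.

Suppose that $|y_{uv}|\le L$ on such a graph, and that $\mathbf z$ satisfies (3) for some positive $\mathbf q$. It is claimed that the values of $\mathbf z$ on the component differ by at most $9L$.

First, twins $u,u'$ satisfy $|z_u-z_{u'}|\le2L$. Their equations in (3) are sums over the same nonempty index set, once the zero terms with $r_{uu}=r_{u'u'}=0$ are added for adjacent twins. If $z_u-z_{u'}>2L$, then $r_{uv}<r_{u'v}$ for every index $v$, and the two sums cannot both vanish.

Second, consecutive values of $\mathbf z$ on the component differ by at most $L$. If there were a larger gap, multiply the equation of each vertex $u$ above it by $q_u$ and add. Only the edges crossing the gap remain. There is at least one, and all give negative terms, a contradiction.

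The range is therefore at most $3\cdot2L+3L=9L$, as claimed. For an optimal pair, the entries of $\mathbf H(\mathbf z)$ then lie in $[1,K]$. The ratio of any two coordinates of its Perron vector is at most $K$, so

$$\frac1{K^2n}\le q_u^2\le\frac{K^2}{n}\qquad\text{for all }u. \qquad (21)$$

Note also that $i$ and $j$ are both adjacent to vertex $1$ in $\mathbf A$.

For (a), choose $\mathbf q$ and $\mathbf z$ as in (11), and put $\mathbf x'=\mathbf z$. The jump is at most $2q_iq_j(\cosh r_{ij}(\mathbf z)-1)$. The claim, applied to $\mathbf A$, gives $|r_{ij}(\mathbf z)|\le10L$. Inequality (21), applied to $\mathbf A^+$, gives $q_iq_j\le K^2/n$.

For (b), take an optimal pair $(\mathbf q,\mathbf z)$ of $\mathbf A$. By the claim, $|r_{ij}(\mathbf z)|\ge D$. Expand $\Phi_{\mathbf A}(\mathbf q,\mathbf z+\mathbf d)$ about $\mathbf d=\mathbf 0$. The linear term vanishes by (3), and $\cosh''\ge1$. Keeping only the edges of the triangle $1,i,j$ and using (21),

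$$\Phi_{\mathbf A^+}(\mathbf q,\mathbf z+\mathbf d)-\lambda^*(\mathbf A)\ge\frac{(d_i-d_1)^2+(d_1-d_j)^2+(r_{ij}(\mathbf z)-d_i+d_j)^2}{K^2n}\ge\frac{D^2}{3K^2n}.$$

This holds for every $\mathbf d$, so (4) gives the bound.

For $R^*$, the normal equations are (3) with $q_j=1$ and with $r_{ij}$ in place of $\sinh r_{ij}$. The proof of the claim applies unchanged. Keeping the old minimizer gives (a), and the same expansion on the triangle gives (b). ∎

## IV. DISCUSSION

Three practical questions can be considered in the light of these results.

1. *Can one threshold serve all questionnaires?* By the Corollary, for large $n$ such a threshold either gives false alarms or overlooks very large errors. In the row and column orders, the threshold $2K^2(K-1)/n$ gives no false alarm. It also catches the first inaccurate answer, if this is outside the first row and $|\log t|>9L+K^2\sqrt{6(K-1)}$. This condition does not involve $n$. The constants in Theorem 3 have not been optimized, and Theorem 1 is asymptotic, so thresholds for small matrices still require computation.

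2. *How fast can inconsistency build up?* Over a stretch of $\varepsilon n^2$ accurate answers, with $\varepsilon\to0$, the largest growth of $CI$ is asymptotic to $2C(S)/\log(1/\varepsilon)$. That of $R^*/n^2$ is asymptotic to $(3\varepsilon/16)^{1/3}L^2$. For the Eigenvector Method, the worst effect of $n$ new answers is thus asymptotically only twice that of a single answer. The difference between the methods comes from the vector $\mathbf q$ in (4), which can put a large weight on the few objects in the new comparisons.

3. *Which other orders are safe?* The extremal matrices arise naturally: each object is compared with its neighbours in a list, and then the two ends of the list are compared. A characterization of the orders in which all accurate answers change $\lambda^*$ by $O(1/n)$ remains open. So does the largest jump when the filled-in entries are confined to Saaty's range, as in [1,2].

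## V. CONCLUSION

For answers that are accurate within a fixed factor $S$, the largest increase of inconsistency caused by $m$ new comparisons has been determined asymptotically as $n^2/m\to\infty$, for both the Eigenvector Method and the Logarithmic Least Squares Method. The upper bounds follow from one compression inequality, and band matrices attain them asymptotically.

A sharp jump is therefore not in itself evidence of a misprint. One accurate answer can raise $\lambda^*$ by an amount of order $n/\log n$, whereas in the row and column orders it raises it by $O(1/n)$. An alarm threshold has to be chosen together with the order of the questions.
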